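# Robust Constructive Control of Voter Perceptions: A Dichotomy over Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Misinformation can decide an election by shifting the position that voters attribute to a candidate. Wu, Estornell, Kong and Vorobeychik showed that finding such a shift within a norm budget is NP-hard, and traced the hardness to the diversity of voter opinions. We ask when this protection extends to *robust* manipulations, which still succeed if each voter's perception is off by a fixed fraction of the budget.

For constructive control with real-valued issues, we answer this question for every efficiently computable family of norms. Let $\kappa(d)$ be the largest dimension of an $l_\infty$ space that embeds with distortion 2 in the $d$-dimensional issue space. If $\kappa(d)=d^{o(1)}$ and a robust manipulation exists, then a successful one can be found in subexponential time, for every electorate and every scoring rule. For all other families this is impossible even under plurality, unless Independent Set has subexponential circuits for infinitely many input sizes. For $l_p$ norms with fixed integer $2\le p<\infty$, polynomial time suffices.

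## 1 Introduction

Computational hardness has long been studied as a defense against election tampering [Bartholdi et al., 1992]. Wu et al. [2022] brought this idea to misinformation. In their model, voters and candidates are points in a space of issues, and an adversary moves the perceived position of one candidate by at most $\epsilon$ in an $l_p$ norm. They prove that most variants are NP-hard, and give polynomial algorithms in several settings where voters hold few distinct opinions. They conclude that diverse opinions make elections resistant.

An exact formulation lets the adversary place a perception with unlimited precision, and identically for all voters. Wu et al. list the latter as a limitation of the model. An actual campaign needs a position that tolerates some error. We call a position *$\delta$-robust* if it succeeds even when each voter misperceives it by up to $\delta\epsilon$. We ask how hard it is to succeed when such a position exists, for fixed $0<\delta<1$.

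Our main result settles this question, at the level of subexponential time, for constructive control with real-valued issues. The answer depends on the *cube dimension* $\kappa(d)$ of the norm: the largest $k$ for which the issue space contains a copy of $l_\infty^k$ with distortion 2. Let $N$ be the input size.

- If $\kappa(d)=d^{o(1)}$, the problem can be solved in time $2^{N^{o(1)}}$ for every scoring rule. If $\kappa$ is bounded, the time is quasi-polynomial.
- Otherwise, even plurality admits no $2^{N^{o(1)}}$ algorithm, assuming that Independent Set needs circuits of size $2^{\nu^{\Omega(1)}}$ on $\nu$-vertex graphs.

We obtain sharper bounds for $l_p$ norms with fixed finite integer $p$. For $p\ge2$, robust constructive control with real-valued issues takes polynomial time under scoring rules. For every $p\ge1$, randomized time $N^{O(\log N)}$ suffices for robust constructive and destructive control, with binary or real-valued issues. For $p=1$ and $\delta\le1/4$, a polynomial algorithm would detect planted cliques.

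None of these algorithms restricts the number of voters, candidates, issues or distinct opinions. Diversity alone therefore gives limited protection against robust constructive attacks. Strong worst-case protection requires a norm that, on a large subspace, measures only the worst of many separate disagreements.

**Related Work.** Lu et al. [2019] and Estornell et al. [2020] study spatial control by selecting or reweighting issues. Cleveland et al. [2025] study optimal candidate positioning, and Crama et al. [1995] study the underlying ball intersection problem. The closest precedent for our relaxation is the work of Ben-David et al. [2002] on finding dense Euclidean balls and boxes with a margin. Bhattiprolu et al. [2021] relate the geometry of general norms to the approximability of a different problem, quadratic maximization.

Our proofs use several known ideas:

- Maurey's sampling method [Pisier, 1981] and dimension-free Helly theorems [Adiprasito et al., 2020; Ivanov, 2024].
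- The minimax approach to sample compression [Moran and Yehudayoff, 2016].
- Blocking [James, 1964], and Pisier's [1980] method of bounding the linear part of a vector-valued function.
- For the $l_p$ results, core-sets [Bădoiu et al., 2002] and exhaustive sampling [Arora et al., 1999; Lipton et al., 2003].

The main contribution is the classification over all norms. It rests on an algorithm that needs no uniform convexity, together with a bound on its running time in terms of cube dimension.

## 2 Preliminaries

An election has candidates $c_1,\dots,c_n$ and voters $v_1,\dots,v_m$, with rational positions in $\mathcal I=\{0,1\}^d$ or $\mathcal I=\mathbb R^d$, where $d\ge2$. Voters rank candidates by increasing distance in a norm $\|\cdot\|$. The target is $c_1$, and the other candidates are *rivals*. The input includes each voter's ranking of the rivals and has size $N\ge\max(m,n,d)$. Ties involving the target, in a ranking or in the outcome, favor the adversary. Logarithms are base 2.

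We consider voting rules whose winners can be computed in polynomial time. A rule is *monotone* if raising a winning target in some rankings, with the order of the rivals unchanged, keeps it winning. All scoring rules are monotone [Wu et al., 2022, Lemma 1]. The adversary wants $c_1$ to win in *constructive* control and to lose in *destructive* control.

**Definition 2.1.** Let $x\in\mathcal I$ satisfy $\|x-c_1\|\le\epsilon$. It is *successful* if the adversary's goal is met when all voters perceive the target at $x$. It is *$\delta$-robust* if the goal is met whenever each voter $j$ perceives the target at some $x_j\in\mathcal I$ with $\|x_j-x\|\le\delta\epsilon$.

Throughout, $\delta\in(0,1)$ is a fixed rational.

A *norm family* has one norm on $\mathbb R^d$ for each $d$. It is *efficiently computable* if these norms are within a factor $2^{\mathrm{poly}(d)}$ of $l_\infty$ and can be evaluated to any requested number of bits in polynomial time.

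Write $B$ for the unit ball. For a linear functional $f$, let $\|f\|_*=\max_{x\in B}f(x)$, and let $B_*$ be the unit ball of this dual norm. For efficiently computable families, the ellipsoid method maximizes linear functions over $B$ and over $B_*$ in polynomial time, returning a feasible point within any requested additive error [Grötschel et al., 1988].

## 3 Binary-Valued Issues

We start with binary issues under $l_p$, for a fixed integer $1\le p<\infty$.

**Definition 3.1 ($\delta$-BVPM).** Given an election on $\{0,1\}^d$ and a budget $\epsilon>0$ for which a $\delta$-robust position exists, find a successful position.

We define $\delta$-RVPM in the same way on $\mathbb R^d$. The promise does not make these problems trivial.

**Theorem 1.** *Let $p=1$ and $\delta\le1/4$. Suppose constructive $\delta$-BVPM or $\delta$-RVPM under plurality has a randomized polynomial algorithm. Then $G(\nu,1/2)$ can be distinguished in randomized polynomial time from the same graph with a planted clique of size $4\lceil\nu^{1/3}\rceil$.*

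The proof is in Supplement A.1. Quasi-polynomial time does suffice, by the following lemma, which is proved in Supplement A.2.

**Lemma 1.** *Suppose each issue $k$ has an explicit finite set of options. Option $t$ has a weight $w_k(t)$ and a vector $a_k(t)\in\mathbb R^m$ with $\|a_k(t)\|_\infty\le w_k(t)$, and each issue has a null option of weight zero. For a selection $x$ of one option per issue, put $w(x)=\sum_kw_k(x_k)$ and $a(x)=\sum_ka_k(x_k)$.*

*For fixed $\eta\in(0,1)$ and input size $L$, a randomized algorithm computes a list of selections in time $L^{O(\log L)}$ with the following property. For each $x$ with $w(x)\le1$, with probability at least $1/2$ the list contains a $y$ with $w(y)\le1$ and $\|a(y)-a(x)\|_\infty\le5\eta$.*

**Theorem 2.** *For every voting rule, constructive and destructive $\delta$-BVPM can be solved in randomized time $N^{O(\log N)}$.*

*Proof.* Each issue has two options, keep and flip. A flip has weight $\epsilon^{-p}$. Its vector lists the changes in Hamming distance to the voters, multiplied by $\epsilon^{-p}$. Apply Lemma 1 with $\eta=\delta^p/5$ and test every listed position.

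Let $x$ be robust. With probability at least $1/2$, some listed $y$ is within budget and has Hamming distance to each voter within $(\delta\epsilon)^p$ of that of $x$. For each voter, flipping at most $(\delta\epsilon)^p$ issues of $x$ toward or away from her reproduces her distance to $y$. By robustness, $y$ is successful. ∎

## 4 Real-Valued Issues

With real-valued issues we can consider arbitrary norms.

**Definition 4.1.** The *cube dimension* $\kappa=\kappa(d)$ is the largest $k$ for which a linear map $T:\mathbb R^k\to\mathbb R^d$ satisfies $\|a\|_\infty\le\|Ta\|\le2\|a\|_\infty$ for all $a$.

Put $\rho=\log d/\log(\kappa+1)$. Since $1\le\kappa\le d$, we have $\rho\ge1/2$. The lower bound uses the following hypothesis.

**(H)** For some $c>0$ and all large $\nu$, Independent Set on $\nu$-vertex graphs requires circuits of size at least $2^{\nu^c}$.

**Theorem 3 (Dichotomy).** *Fix an efficiently computable norm family and $\delta\in(0,1)$.*

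*(a) For every monotone rule, constructive $\delta$-RVPM can be solved deterministically in time $N^{O(h\log N)}$, where*
$$h=(\kappa+1)^{O(\log(4\rho/\delta))}.$$
*This time is $2^{N^{o(1)}}$ if $\kappa(d)=d^{o(1)}$, and quasi-polynomial if $\kappa$ is bounded.*

*(b) If $\kappa(d)$ is not $d^{o(1)}$ and (H) holds, then constructive $\delta$-RVPM under plurality cannot be solved in time $2^{N^{o(1)}}$.*

The dividing line does not depend on $\delta$. Two examples show where it falls. Below, the $\sigma_i$ are independent uniform signs.

- For $l_p$ with integer $p\ge2$, we have $\kappa=\min(d,2^p)$. Coordinate subspaces give the lower bound, and $\mathbb E\|\sum\sigma_iu_i\|_p^p\ge\sum\|u_i\|_p^p$ gives the upper bound. If $p$ grows with $d$, the tractable side is thus $p=o(\log d)$.
- Suppose voters add up their $k$ largest disagreements. Vectors that are constant on blocks of $k$ issues give $\kappa\ge\lfloor d/k\rfloor$. The norm is within a factor $d/k$ of $l_1$, so Khintchine's inequality gives $\kappa=O((d/k)^2)$. The tractable side is $k=d^{1-o(1)}$.

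Both parts of the proof use James's blocking argument. A *$(k,D)$-system* consists of vectors $u_1,\dots,u_k$ of norm at least 1 such that $\|\sum a_iu_i\|\le D$ for all $a\in[-1,1]^k$. By convexity, it suffices to check sign vectors $a$.

**Lemma 2.** *(i) If there is a $(k^2,D^2)$-system, there is a $(k,D)$-system. (ii) Every $(k,D)$-system satisfies*
$$(2-D)\|a\|_\infty\le\Big\|\sum a_iu_i\Big\|\le D\|a\|_\infty .$$

*Proof.* (i) Split the vectors into $k$ blocks of size $k$. If no block is a $(k,D)$-system, each block has a signed sum of norm greater than $D$. These $k$ sums, divided by $D$, form a $(k,D)$-system.

(ii) The upper bound is the definition. For the lower bound, suppose $|a_1|=\|a\|_\infty$ and apply the triangle inequality to
$$2a_1u_1=\sum_i a_iu_i+\Big(a_1u_1-\sum_{i>1}a_iu_i\Big).\qquad∎$$

### 4.1 Hardness Results

*Proof of Theorem 3(b).* Choose rationals $\eta>0$ and $r$ with
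$$(1+\eta)(1+\delta)<r<\frac2{1+\eta}.$$
For some $c>0$ and infinitely many $d$, there is a $(\lceil d^c\rceil,2)$-system. Apply Lemma 2(i) a constant number of times, and then Lemma 2(ii). For a constant $c'>0$ and $\nu=\lfloor d^{c'}\rfloor$, this gives a map $T:\mathbb R^{\nu^2}\to\mathbb R^d$ with
$$\|a\|_\infty\le\|Ta\|\le(1+\eta)\|a\|_\infty.$$
By leaving some slack and rounding, we may take $T$ rational with $\mathrm{poly}(d)$ bits.

Consider a graph with at most $\nu$ vertices, none isolated, and a desired independent set size $b\ge1$. Use one coordinate of $\mathbb R^{\nu^2}$ for each edge, one for each vertex, and an extra coordinate $0$. Write $e_i$ for the unit vector of coordinate $i$.

For each vertex $i$, define a vector $a^i$ as follows. On the coordinate of an edge $\{i,j\}$ with $i<j$, the vector $a^i$ has entry $2$ and $a^j$ has entry $-2$. All other entries are zero. The election consists of:

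- the target at $0$, with budget $\epsilon=1+\eta$;
- for each vertex $i$, a voter at $Ta^i$ and her private rival at $T(a^i+re_i)$;
- a main rival and $b$ loyal voters, all at $5Te_0$.

Voter $i$ is at distance between $r$ and $(1+\eta)r<2$ from her private rival. She is at distance at least 2 from every other rival. The loyal voters cannot be won within the budget. So the main rival gets exactly $b$ votes and each private rival gets at most one. The target wins exactly when it gets at least $b$ vertex voters.

Suppose $U$ is an independent set of size $b$, and put $x=\frac12\sum_{i\in U}a^i$. The summands have disjoint supports, so $\|x\|_\infty\le1$ and $\|x-a^i\|_\infty\le1$ for $i\in U$. Every point within $\delta\epsilon$ of $Tx$ is within $(1+\eta)(1+\delta)<r$ of each voter in $U$. Hence $Tx$ is $\delta$-robust.

Conversely, a successful position anywhere in $\mathbb R^d$ is within $(1+\eta)r<2$ of $b$ vertex voters. Voters of adjacent vertices are at distance at least 4. Evaluating distances approximately therefore recovers an independent set of size $b$.

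The instance has size $\mathrm{poly}(\nu)$. Suppose there were a $2^{N^{o(1)}}$ algorithm. Hard-wire $T$, run the algorithm with a time limit, and check the recovered set. This gives circuits of size $2^{\nu^{o(1)}}$ for infinitely many $\nu$, contradicting (H). ∎

For $l_\infty$, the map $T$ is the identity, and the reduction gives ordinary NP-hardness for every $\delta<1$.

### 4.2 Small Cube Dimension

We prove Theorem 3(a) in three steps. First, the absence of large cubes forces random sums of functionals to cancel. Second, cancellation lets us handle any finite family of linear constraints. Third, a limited number of linear constraints suffices to represent the voters.

#### Cancellation

For $\gamma\in(0,1)$, call an integer $s$ *$\gamma$-balancing* if
$$\mathbb E\Big\|\sum_{i=1}^s\sigma_if_i\Big\|_*\le\gamma s\qquad\text{for all }f_1,\dots,f_s\in B_*.$$

The next proof adapts Pisier's method. A direct use of his bound loses a factor $\log d$, which is too much for the dichotomy. Restricting to a small random set of variables reduces the loss to $O(\rho)$.

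**Lemma 3.** *Let $M=16\rho/\gamma$ and $g=\lceil(\kappa+1)^{20\log M}\rceil$. Then $s=\lceil2g/\gamma\rceil$ is $\gamma$-balancing.*

*Proof.* Suppose $f_1,\dots,f_s$ violate the inequality. For each sign vector $\sigma$, choose $X(\sigma)\in B$ at which $\sum\sigma_if_i$ attains its norm. Consider the Fourier coefficients
$$u_A=\mathbb E\Big[X(\sigma)\prod_{i\in A}\sigma_i\Big],\qquad A\subseteq[s],$$
and write $u_i=u_{\{i\}}$. We have $\sum_if_i(u_i)>\gamma s$ and $\|u_i\|\le1$. Thus at least $\gamma s/2\ge g$ indices satisfy $\|u_i\|\ge\gamma/2$. Let $G$ consist of exactly $g$ of them.

By John's theorem, there is a Euclidean norm with $|x|\le\|x\|\le\sqrt d\,|x|$. Parseval's identity gives $\sum_A|u_A|^2\le1$. By Cauchy–Schwarz,
$$\sum_{A\subseteq G,\ |A|=t}|u_A|\le g^{t/2}.$$

Put $k=\lfloor g^{1/4}\rfloor$ and $r=\lceil2\rho\rceil\le4\rho$. Let $U$ be a uniformly random $k$-subset of $G$. It contains a given $t$-subset with probability at most $(k/g)^t\le g^{-3t/4}$. Since $g\ge16$ and $g^{r/4}\ge(\kappa+1)^{\rho/2}=\sqrt d$,
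$$\mathbb E\sum_{A\subseteq U,\ |A|>r}\|u_A\|\le\sqrt d\sum_{t>r}g^{-t/4}\le\sqrt d\,g^{-r/4}\le1.$$
Fix a $U$ for which this sum is at most 1.

For $z\in[-1,1]^U$, the vector $\sum_{A\subseteq U}u_A\prod_{i\in A}z_i$ is the mean of $X$ under independent signs with means $z_i$ on $U$ and zero elsewhere. It therefore lies in $B$. By the choice of $U$, its truncation $P(z)$ to degree at most $r$ has norm at most 2.

Bernstein's polynomial inequality states that $|q'(0)|\le r\max_{[-1,1]}|q|$ for real polynomials $q$ of degree at most $r$. Apply it to $q(t)=f(P(t\sigma))$, for each $f\in B_*$ and each sign vector $\sigma$ on $U$. This gives
$$\Big\|\sum_{i\in U}\sigma_iu_i\Big\|\le2r.$$
The vectors $2u_i/\gamma$, for $i\in U$, thus form a $(k,M)$-system.

Let $\ell$ be the least power of two with $(4/3)^\ell\ge M$. Then $\ell\le5\log M$, so $k\ge(\kappa+1)^\ell$. Discard surplus vectors and apply Lemma 2(i) $\log\ell$ times. We obtain a $(\kappa+1,4/3)$-system. By Lemma 2(ii), it spans a copy of $l_\infty^{\kappa+1}$ with distortion 2, a contradiction. ∎

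#### Linear Constraints

Let $s$ be $\gamma$-balancing. Suppose $I$ consists of $s$ independent draws from a finitely supported distribution on $B_*$ with mean $\bar f$, and let $f_I$ be their average. Then
$$\mathbb E\|f_I-\bar f\|_*\le2\gamma.\tag{1}$$
Indeed, by Jensen's inequality the left side is at most $\mathbb E\|f_I-f_{I'}\|_*$ for an independent copy $I'$. Multiplying the paired differences by random signs preserves their distribution. The triangle inequality then gives (1).

**Lemma 4.** *Given a finite nonempty $F\subset B_*$, one can compute a list $Y(F)\subset B$ of at most $|F|^{s\tau}$ points, where $\tau=\lceil2\gamma^{-2}\ln(2|F|)\rceil$, in polynomial time per point, with the following property. For every $x\in B$, some $y\in Y(F)$ satisfies $f(y)\le f(x)+4\gamma$ for all $f\in F$.*

*Proof.* For each $I\in F^s$, compute $x_I\in B$ minimizing $f_I$ to within $\gamma$. List all averages of $\tau$ such points, with repetitions allowed.

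Fix $x\in B$. For any distribution on $F$, draw $I$ as above. Then
$$\mathbb E\,\bar f(x_I)\le\mathbb E\,f_I(x_I)+2\gamma\le\mathbb E\,f_I(x)+3\gamma=\bar f(x)+3\gamma.$$
By the minimax theorem, a single distribution on tuples satisfies $\mathbb E f(x_I)\le f(x)+3\gamma$ for every $f\in F$.

Let $y$ be the average of $\tau$ independent points $x_I$ drawn from this distribution. Since $|f(x_I)|\le1$, Hoeffding's inequality bounds the probability of $f(y)>f(x)+4\gamma$ by $e^{-\tau\gamma^2/2}\le1/(2|F|)$. A union bound completes the proof. ∎

We put $Y(\emptyset)=\{0\}$. The next lemma is a Helly-type statement.

**Lemma 5.** *Let $\Phi$ be a finite nonempty set of affine functions $f+b$ with $f\in B_*$. Suppose that any at most $s$ of them are simultaneously at most $a$ at some point of $B$. Then all of them are simultaneously at most $a+2\gamma$ at some point of $B$.*

*Proof.* By the minimax theorem, some distribution on $\Phi$, with mean $\bar f+\bar b$, satisfies
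$$\min_{x\in B}\max_{\varphi\in\Phi}\varphi(x)=\bar b-\|\bar f\|_*.$$
By assumption, the average $f_I+b_I$ of any $s$ draws satisfies $b_I-\|f_I\|_*\le a$. Take expectations and use (1). ∎

#### The Algorithm

Translate and scale so that $c_1=0$ and $\epsilon=1$, and set $\gamma=\delta/14$.

For each voter $j$ and each $t<n$, define the *region* $C_{j,t}$ as the closed ball around $v_j$ whose radius is her distance to her $t$-th ranked rival. She ranks the target among her top $t$ exactly when its position lies in $C_{j,t}$. There are $Q=m(n-1)$ regions.

The *core* of a region $C$ is $\{x:x+\delta B\subseteq C\}$. A *cut* for $C$ at $z$ is a function $\varphi(x)=f(x-z)$, with $f\in B_*$, that is at most $-7\gamma$ on the core of $C$.

**Lemma 6.** *Given a set $S$ of regions, a polynomial-time procedure returns one of the following:*

- *a point of $B$ that lies in every region of $S$;*
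- *a set of cuts for regions of $S$ such that no point of $B$ makes all of them at most $-\gamma$.*

*Proof.* We first show that, given $z$ and a region with center $v$ and radius $r$, we can certify membership or find a cut at $z$. Approximate evaluation certifies either $\|z-v\|\le r$ or $\|z-v\|\ge r-\delta/4$. In the second case, compute $f\in B_*$ with $f(z-v)\ge r-\delta/2$. Every $x$ in the core has $\|x-v\|\le r-\delta$, so $f(x-z)\le-\delta/2=-7\gamma$. In the same way, we can certify $z\in B$ or separate $z$ from $(1-\gamma/4)B$.

Run the ellipsoid method with these tests, and return the center if it passes all of them. Otherwise, the ellipsoid continues to contain
$$K=\{x\in(1-\gamma/4)B:\ \varphi(x)\le0\text{ for all cuts found in this call}\}.$$
If some $x\in B$ makes all these cuts at most $-\gamma$, then $K$ contains $(1-\gamma/2)x+(\gamma/4)B$. After polynomially many steps, the ellipsoid has too little volume for this, and we return the cuts. ∎

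*Proof of Theorem 3(a).* Take $s$ from Lemma 3. The algorithm stores a set of cuts for each region, initially empty, and proceeds as follows.

1. Let $F$ be the set of linear parts of all stored cuts. Compute $Y(F)$.
2. For each $y\in Y(F)$, let $S(y)$ consist of the regions all of whose stored cuts satisfy $\varphi(y)\le-3\gamma$. Apply Lemma 6 to $S(y)$. If it returns cuts, store them and restart at Step 1. Otherwise, call the returned point $z(y)$.
3. For each $y$, let $t_j(y)$ be the least $t$ with $C_{j,t}\in S(y)$, or $n$ if there is none. If the target wins with ranks $t_1(y),\dots,t_m(y)$, output $z(y)$.

*There are at most $Q^s$ restarts.* Call a nonempty set $J$ of at most $s$ regions *refuted* if no point of $B$ makes all stored cuts of these regions at most $-3\gamma$. A refuted set stays refuted.

Suppose a restart occurs at $y$. Just before it, no subset of $S(y)$ is refuted, as $y$ itself shows. Apply Lemma 5 with $a=-3\gamma$ to the new cuts. Its conclusion fails, so some collection of at most $s$ new cuts cannot be simultaneously at most $-3\gamma$ on $B$. Their regions form a newly refuted subset of $S(y)$. There are at most $Q^s$ sets to refute.

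*Every output is successful.* The point $z(y)$ lies in $B$, and voter $j$ ranks it among her top $t_j(y)$. The claim follows from monotonicity.

*There is an output.* Let $x$ be $\delta$-robust, and let $t_j^*$ be the worst rank that voter $j$ gives to a point of $x+\delta B$. The perceptions in Definition 2.1 are chosen separately for each voter, so the target wins with ranks $t_1^*,\dots,t_m^*$.

In the final pass, take the point $y$ that Lemma 4 provides for $x$. If $t_j^*<n$, then $x$ lies in the core of $C_{j,t_j^*}$. Each stored cut of this region therefore satisfies
$$\varphi(y)\le\varphi(x)+4\gamma\le-3\gamma.$$
Hence $t_j(y)\le t_j^*$ for every $j$, and Step 3 accepts $y$.

*Running time.* At most $Q^s\mathrm{poly}(N)=N^{O(s)}$ cuts are stored. By Lemma 4, each pass takes time $N^{O(s^3\gamma^{-2}\log N)}$, and so does the whole algorithm. Lemma 3 gives $s^3\gamma^{-2}=(\kappa+1)^{O(\log(4\rho/\delta))}$.

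The algorithm need not know $\kappa$. It can try $s=1,2,\dots$, abandoning a trial that exceeds $Q^s$ restarts or ends without an output. Outputs are successful for every value of $s$.

Finally, $\kappa+1=d^{1/\rho}$. If $\kappa(d)=d^{o(1)}$, then $\rho\to\infty$ and $h=d^{O(\log(4\rho/\delta))/\rho}=d^{o(1)}$. If $\kappa$ is bounded, then $h$ is polylogarithmic in $d$. ∎

Wu et al. also raise the case where the budget and the voters use different norms. The same algorithm covers it.

**Corollary 1.** *Theorem 3(a) holds whenever the regions $C_{j,t}$ are closed convex sets with polynomial-time separation oracles. Here $\kappa$ and robustness refer to the budget norm.*

*Proof.* The shape of a region was used only to produce cuts. If $z\notin C$, scale a separating functional so that $1/2\le\|f\|_*\le1$. For $x$ in the core, $f(x)+\delta\|f\|_*\le f(z)$. Hence $f(x-z)$ is a cut. ∎

### 4.3 The $l_p$ Norms

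#### Constructive Control

Under uniform convexity, a core-set argument gives polynomial time.

**Theorem 4.** *For fixed integer $2\le p<\infty$ and every monotone rule, constructive $\delta$-RVPM under $l_p$ can be solved in time $N^{O((4/\delta)^p)}$.*

*Proof.* Normalize as above and put $\xi=(\delta/4)^p$. For each set $J$ of at most $1/\xi$ regions, let $K_J$ be the intersection of $B$ with these regions, each with its radius reduced by $\delta/2$. Let $\mu_J=\min_{z\in K_J}\|z\|_p^p$.

When $K_J$ contains a ball of radius $\delta/4$, the ellipsoid method finds $z_J\in K_J$ with $\|z_J\|_p^p\le\mu_J+\xi/2$ in polynomial time. Run it for every $J$ and test the points found.

Let $x$ be robust, and let $S$ be the set of regions whose cores contain $x$. Every point of $B$ that lies in all regions of $S$ is successful. For $J\subseteq S$, the set $K_J$ contains $(1-\delta/4)x+(\delta/4)B$, so $z_J$ is defined.

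Suppose $z_J$ misses some $C\in S$, and put $J'=J\cup\{C\}$. Then $\|z_J-z_{J'}\|_p\ge\delta/2$, and the midpoint of these two points lies in $K_J$. Clarkson's inequality gives
$$\mu_J+\xi\le\Big\|\frac{z_J+z_{J'}}2\Big\|_p^p+\Big\|\frac{z_J-z_{J'}}2\Big\|_p^p\le\frac{\|z_J\|_p^p+\|z_{J'}\|_p^p}2\le\frac{\mu_J+\mu_{J'}+\xi}2.$$
Thus $\mu_{J'}\ge\mu_J+\xi$. All these values lie in $[0,1]$. Starting from $J=\emptyset$, we reach a successful point within $1/\xi$ additions. ∎

With two candidates, a slightly larger budget can replace the robustness promise.

**Corollary 2.** *Fix $\eta\in(0,1]$ and $R\ge1$. Consider constructive control under $l_2$ with two candidates and majority voting, where all voters lie within $R\|c_1-c_2\|_2$ of $c_2$. If some position is successful with budget $\epsilon$, then one that is successful with budget $(1+\eta)\epsilon$ can be found in polynomial time.*

*Proof.* Put $c_2=0$ and $D=\|c_1\|$. If $(1+\eta)\epsilon\ge D$, output $c_2$, which wins by tie-breaking.

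Otherwise, a successful $x$ has $\|x\|\ge D-\epsilon\ge\max(\eta\epsilon,\eta D/2)$. Put $\lambda=\eta\epsilon/(2\|x\|)\le1/2$ and $x'=(1-\lambda)x$. Every voter $v$ won by $x$ satisfies
$$\|x'-v\|^2=(1-\lambda)\|x-v\|^2+\lambda\|v\|^2-\lambda(1-\lambda)\|x\|^2\le\|v\|^2-\eta^2\epsilon D/8.$$
Hence $\|x'-v\|\le\|v\|-\eta^2\epsilon/(16R)$. So $x'$ is $\eta^2/(32R)$-robust for budget $(1+\eta)\epsilon$, and Theorem 4 applies. ∎

#### Destructive Control

Destructive control leads to non-convex constraints. Under $l_p$ we can still handle them, because the $p$-th power of a distance is a sum over issues.

**Theorem 5.** *For fixed integer $1\le p<\infty$ and every voting rule, destructive and constructive $\delta$-RVPM under $l_p$ can be solved in randomized time $N^{O(\log N)}$.*

The proof is in Supplement A.3.

## 5 Conclusion

Assuming (H), robust constructive control of plurality elections with real-valued issues has a subexponential algorithm exactly when the norm has cube dimension $d^{o(1)}$. Among the norms studied by Wu et al., only $l_\infty$ falls on the hard side. For the others, robust attacks can be carried out in polynomial or quasi-polynomial time, however diverse the electorate.

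These are worst-case statements, and the exponents grow quickly as $\delta$ decreases. We have not classified destructive control over general norms, or determined which norms allow polynomial time. Our lower bound also uses many candidates. The two-candidate classification must be different, since Wu et al. solve constructive control with two candidates under $l_\infty$ in polynomial time.

## Supplementary Materials

## A Missing Proofs

### A.1 Proof of Theorem 1

The use of planted cliques follows Hazan and Krauthgamer [2011]. Let $\nu$ be large, and put $k=4\lceil\nu^{1/3}\rceil$ and $r=\nu+1-3k/4>k$. Create one issue per vertex and a block $Z$ of $r$ further issues. Put $c_1=0$ and $\epsilon=k$.

For each vertex $j$, voter $v_j$ has ones on the closed neighborhood of $j$. She also has ones on enough private issues to bring her total to $\nu+1$. Give her a private rival at $v_j+\mathbf 1_Z$. It is her unique nearest rival, at distance $r$. Place a main rival and $k$ loyal voters at $\mathbf 1_Z$. The target wins exactly when it gets at least $k$ vertex voters.

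The indicator vector of a $k$-clique is at distance $r-k/4$ from each voter in the clique. It is therefore $1/4$-robust.

Conversely, let $x\in\mathbb R^d$ be successful, and put $z_i=\min(|x_i|,1)$. Each vertex voter won by $x$ satisfies
$$\langle v_j,z\rangle\ge\|v_j\|_1-\|x-v_j\|_1\ge3k/4.$$
Sum this over $k$ such voters, and maximize over the integral polytope $\{z\in[0,1]^d:\sum z_i\le k\}$. We obtain $k$ voters and at most $k$ issues that together contain at least $3k^2/4$ ones.

Private issues contribute at most $k$ of these ones. In $G(\nu,1/2)$, a fixed choice of $k$ voters and $k$ vertex issues contains more than $0.7k^2$ ones with probability $e^{-\Omega(k^2)}$, by Hoeffding's inequality. There are at most $\nu^{2k}$ choices. So with high probability no successful position exists.

Running the algorithm with a time limit and testing its output distinguishes the two distributions. ∎

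### A.2 Proof of Lemma 1

Put $\theta=\eta^2/(4\ln(8m))$. Call an option *heavy* if its weight exceeds $\theta$, and *light* otherwise. The algorithm enumerates all the guesses below, and there are $L^{O(\log L)}$ of them.

Guess the at most $1/\theta$ heavy options of $x$. Let $W$ and $b$ be the total weight and total vector of its light options, so that $\|b\|_\infty\le W\le1$. List the selection that uses the heavy options and is null elsewhere. This suffices if $W\le2\eta$.

Otherwise, guess the multiple $W'$ of $\eta$ in $(W-2\eta,W-\eta]$. If a light option of $x$ is drawn with probability proportional to its weight, the ratio $a_k(x_k)/w_k(x_k)$ lies in $[-1,1]^m$ and has mean $b/W$. By Hoeffding's inequality, some sample of $O(\eta^{-2}\log(2m))$ options has average ratio $\hat b$ with $\|\hat b-b/W\|_\infty\le\eta$. Guess this sample.

By linear programming, find a distribution on the light options of each remaining issue such that:

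- the expected total weight is at most $W'$;
- the expected total vector is within $\eta$ of $W'\hat b$ in each coordinate.

This program is feasible: keep each light option of $x$ with probability $W'/W$, and use the null option otherwise.

Sample these issues independently, add the heavy options, and list the result. In the light weight and in each of the $m$ coordinates, the summands have magnitude at most $\theta$ and total variance at most $\theta W'\le\theta$. By Bernstein's tail inequality, each of these $m+1$ sums deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/(4\theta)}=1/(4m)$.

With probability at least $1/2$, none of them does. The light weight is then at most $W'+\eta\le W$. The light vector is within $3\eta$ of $(W'/W)b$, and hence within $5\eta$ of $b$. ∎

### A.3 Proof of Theorem 5

Normalize to $c_1=0$ and $\epsilon=1$. The options for each issue are the multiples $t$ of $\delta/(2d)$ in $[-1,1]$, with weight $|t|^p$. Let $x^*$ be robust. Round its coordinates toward zero to obtain a selection $x$ with $\|x\|_p\le1$ and $\|x-x^*\|_p\le\delta/2$.

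For each voter, choose a rational $R_j$ between $\max(1,\|v_j\|_p)$ and twice this value. Put $u_{jk}=|v_{jk}|/R_j$, so that $\sum_ku_{jk}^p\le1$. Define
$$H_{jk}(t)=\frac{|t-v_{jk}|^p-|v_{jk}|^p}{R_j^{p-1}}.$$
By the mean value theorem, $|H_{jk}(t)|\le p|t|(|t|+u_{jk})^{p-1}$.

Fix $\theta\in(0,1)$, and replace $H_{jk}(t)$ by zero whenever $|t|<\theta u_{jk}$. For any selection, this changes the sum over $k$ by at most $p2^{p-1}\theta$. The remaining values have magnitude at most $K|t|^p$, where $K=p(2/\theta)^{p-1}$. After division by $K$, they satisfy the hypothesis of Lemma 1.

With probability at least $1/2$, the resulting list contains a $y$ with $\|y\|_p\le1$ and the following property. For every voter $j$, the distances $\alpha=\|x-v_j\|_p$ and $\beta=\|y-v_j\|_p$ satisfy
$$|\alpha^p-\beta^p|\le\xi R_j^{p-1},\qquad\text{where }\xi=5K\eta+p2^p\theta.$$

If $\|v_j\|_p\le2$, then $R_j\le4$, so $|\alpha-\beta|\le(4^{p-1}\xi)^{1/p}$. Otherwise $\alpha,\beta\ge\|v_j\|_p/2\ge R_j/4$, so $|\alpha-\beta|\le4^{p-1}\xi$. Choose first $\theta$ and then $\eta$, depending only on $p$ and $\delta$, so that both bounds are at most $\delta/2$.

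Each voter's distance to $y$ is now within $\delta$ of her distance to $x^*$. Moving $x^*$ by at most $\delta$ along a line through her position reproduces her distance to $y$. By robustness, $y$ is successful, and testing the list finds a successful position. ∎
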